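\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Convergence of Mean-Field Semi-Gradient TD:\\ A Fixed-Target Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy semi-gradient temporal-difference learning with a mean-field two-layer network descends an objective whose bootstrap target keeps changing. Settai, Kozuno and Ito proved that it converges exponentially to a unique equilibrium when the relaxation rate exceeds the sensitivity to the target. Their proof tracks the minimizer of the changing objective. We give a shorter proof that holds the target fixed at the equilibrium, so that no moving minimum is differentiated. One inequality, obtained by completing a square, supplies both the equilibrium and the prefactor. The assumptions, rate and constant are unchanged, the conclusion improves from Wasserstein distance to relative entropy, and the argument also covers soft Q-learning.
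\end{abstract}

\section{Introduction}

Temporal-difference (TD) learning fits a value function to targets computed from that same function. The semi-gradient update treats these targets as constants. Each step therefore descends a different regression objective, and the iterates may diverge \citep{baird,asadi}.

For two-layer networks in the mean-field regime, \citet{zhang} bound the error of the best iterate, and \citet{agazzi} study the equilibria. \citet{settai} obtain last-iterate convergence after adding weight decay and Langevin noise. Let $F(\mu,\nu)$ be the regularized objective with target law $\mu$ and online law $\nu$, and let $T(\mu)$ minimize $F(\mu,\cdot)$. Their main result, Theorem~1, assumes that the relaxation rate $\rho\tau$ exceeds the target sensitivity $L_p$. It states that the parameter law $\nu_t$ converges in $W_2$, at rate $\rho\tau-L_p$ and with an explicit constant, to the unique fixed point $\nu_\star$ of $T$.

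Their proof, the only one we know, has three parts. The first differentiates the gap
$$
G(t):=F(\nu_t,\nu_t)-F(\nu_t,T(\nu_t)),
$$
in which all four arguments move. This requires an envelope theorem on the space of measures. The second shows that $T$ is a contraction by bounding a symmetrized relative entropy from both sides. The third converts closeness to the moving point $T(\nu_t)$ into closeness to $\nu_\star$.

In this work, we differentiate only $F(\nu_\star,\nu_t)$. The semi-gradient field equals the Wasserstein gradient of $F(\nu_\star,\cdot)$ up to a relative error $\kappa:=L_p/(\rho\tau)<1$. The usual fixed-target argument therefore applies, with its rate multiplied by $1-\kappa$. The rest of the theorem follows from one property of the \emph{root gap}
\begin{equation}
\Gamma_\mu(\nu):=\sqrt{\frac{2}{\rho\tau}\bigl[F(\mu,\nu)-F(\mu,T(\mu))\bigr]},
\label{eq:rootgap}
\end{equation}
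namely that it is Lipschitz in the target (Lemma~\ref{lem:target}):
$$
\Gamma_\mu(\nu)\le\Gamma_{\mu'}(\nu)+\kappa W_2(\mu,\mu').
$$
Taking $\nu=T(\mu')$ shows that $T$ is a contraction. Taking $\mu=\nu_\star$ and $\nu=\mu'=\nu_0$ gives the constant of \citet{settai}.

Our contribution is this proof of their theorem (Theorem~\ref{thm:main}). Table~\ref{tab:comparison} compares the two arguments. Because our Lyapunov function is centered at $\nu_\star$, it also bounds $\KL(\nu_t\|\nu_\star)$. Their convergence theorem for soft Q-learning follows in the same way (Theorem~\ref{thm:softq}).

\begin{table}[t]
\centering
\caption{Comparison of the two proofs.}
\label{tab:comparison}
\small
\begin{tabular}{lll}
\toprule
& \citet{settai} & This paper\\
\midrule
Function differentiated in time & $F(\nu_t,\nu_t)-F(\nu_t,T(\nu_t))$ & $F(\nu_\star,\nu_t)$\\
Envelope theorem & used & not used\\
Time derivative through the target & used & not used\\
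Contraction of $T$ & separate entropy argument & special case of Lemma~\ref{lem:target}\\
Convergence to $\nu_\star$ stated in & $W_2$ & $W_2$ and relative entropy\\
\bottomrule
\end{tabular}

\vspace{2pt}
\begin{minipage}{0.95\linewidth}
\footnotesize
\textit{Notes.} Both proofs use the fixed-target theory of Section~\ref{sec:prelim}, Banach's fixed-point theorem and Gronwall's inequality.
\end{minipage}
\end{table}

\paragraph{Additional related work.}
The idea of treating a changing objective as a biased version of the objective at equilibrium comes from \citet{drusvyatskiy}, who study strongly convex performative prediction \citep{perdomo}. Their Corollary~3.1 and inequality (3.4), in the arXiv numbering, are Euclidean counterparts of \eqref{eq:field} and \eqref{eq:relative} below. We replace strong convexity by the mean-field Langevin estimates of \citet{chizat} and \citet{nitanda}. \citet{settai} also absorb a cross term by a relative-error bound, applied to a different field. The root-gap inequality is a variant of the classical perturbation bound for minimizers under quadratic growth \citep[Proposition~4.32]{bonnans}. It bounds the root gap where that result bounds the distance to the minimizer.

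\section{Problem Setting}

We use the setting of \citet{settai}.

\subsection{Notation}

We write $\mathcal P_2$ for the probability laws on $\mathbb R^d$ with finite second moment. This space is complete under the 2-Wasserstein distance $W_2$. Its absolutely continuous elements form $\mathcal P_2^{\mathrm{ac}}$, and one symbol denotes both such a law and its density. Entropy, relative entropy and relative Fisher information are
$$
\mathcal H(\nu):=-\int\log\nu\,\mathrm d\nu,\qquad
\KL(\nu\|m):=\int\log\frac{\nu}{m}\,\mathrm d\nu,\qquad
I(\nu\|m):=\int\Bigl\|\nabla\log\frac{\nu}{m}\Bigr\|^2\mathrm d\nu.
$$
Let $\mathcal D\subset\mathcal P_2^{\mathrm{ac}}$ be the set of laws with finite entropy. For a Lipschitz function $f$, integration against an optimal coupling gives
\begin{equation}
\Bigl|\int f\,\mathrm d(\nu-m)\Bigr|\le\operatorname{Lip}(f)\,W_2(\nu,m).
\label{eq:coupling}
\end{equation}

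\subsection{Two-Layer Networks and the Frozen-Target Objective}

Consider a Markov decision process with bounded Euclidean state and action spaces, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. The symbol $\mathbb E$ denotes expectation over a fixed distribution of transitions $(s,a,s')$. A parameter law $\nu$ represents the value function
$$
V_\nu(s):=\int\phi(s;\theta)\,\nu(\mathrm d\theta),\qquad
\phi(s;\theta):=\sigma_1(c)\sigma_2(w^\top s+b),\qquad\theta=(c,w,b)\in\mathbb R^d.
$$
The activations are bounded and $C^1$ with bounded derivatives, so $\phi$ and $\nabla_\theta\phi$ are bounded. A target law $\mu$ generates the bootstrap target $y_\mu:=r(s,a)+\gamma V_\mu(s')$. For $\lambda,\tau>0$, set
\begin{gather*}
H(\mu,\nu):=\tfrac12\mathbb E\bigl[(y_\mu-V_\nu(s))^2\bigr],\qquad
E(\mu,\nu):=H(\mu,\nu)+\frac\lambda2\int\|\theta\|^2\,\nu(\mathrm d\theta),\\
F(\mu,\nu):=E(\mu,\nu)-\tau\mathcal H(\nu).
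\end{gather*}
For every $\mu$, the functional $F(\mu,\cdot)$ is finite on $\mathcal D$ and equals $+\infty$ elsewhere. The first variations that we need are
\begin{align*}
\frac{\delta E}{\delta\nu}(\mu,\nu)(\theta)&=-\mathbb E\bigl[(y_\mu-V_\nu(s))\phi(s;\theta)\bigr]+\frac\lambda2\|\theta\|^2,\\
\frac{\delta H}{\delta\mu}(\mu,\nu)(\theta)&=\gamma\,\mathbb E\bigl[(y_\mu-V_\nu(s))\phi(s';\theta)\bigr].
\end{align*}

\subsection{Noisy Semi-Gradient Dynamics}

The Wasserstein gradient of $F(\mu,\cdot)$ at $\nu$ is the field
$$
v_{\mu,\nu}:=\nabla\frac{\delta E}{\delta\nu}(\mu,\nu)+\tau\nabla\log\nu.
$$
Noisy semi-gradient TD uses the current law as its target:
\begin{equation}
\partial_t\nu_t=\nabla\cdot(\nu_t\,v_{\nu_t,\nu_t}).
\label{eq:dynamics}
\end{equation}
The theorem of \citet{settai} concerns \emph{sufficiently regular} solutions, along which one may apply the chain rule to $F$ and integrate by parts. We use this hypothesis only in the second argument of $F$. That is, for fixed $\mu$, the function $t\mapsto F(\mu,\nu_t)$ is locally absolutely continuous on $[0,\infty)$, and for almost every $t$,
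\begin{equation}
\frac{\mathrm d}{\mathrm dt}F(\mu,\nu_t)=-\langle v_{\mu,\nu_t},v_{\nu_t,\nu_t}\rangle_{L^2(\nu_t)},
\label{eq:chainrule}
\end{equation}
with both fields in $L^2(\nu_t)$.

\section{Main Assumptions and Preliminary Results}
\label{sec:prelim}

The two assumptions below are those of \citet{settai}. The two propositions are known facts about a single fixed target and do not involve bootstrapping.

\begin{assumption}[Mixed smoothness]
\label{ass:mixed}
There is a constant $L_p<\infty$ for which the function
$$
\theta\mapsto\frac{\delta H}{\delta\mu}(\mu,\nu_1)(\theta)-\frac{\delta H}{\delta\mu}(\mu,\nu_2)(\theta)
$$
has gradient bounded in norm by $L_pW_2(\nu_1,\nu_2)$ whenever $\mu,\nu_1,\nu_2\in\mathcal P_2$.
\end{assumption}

We will take $\nu_1,\nu_2$ to be Dirac masses. If the bound is imposed only on densities, this case follows by using two Gaussians and letting their common variance tend to zero.

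Define the Gibbs laws
$$
\pi_{\mu,\nu}\propto\exp\Bigl(-\frac1\tau\frac{\delta E}{\delta\nu}(\mu,\nu)\Bigr).
$$
Each is a Gaussian density times the exponential of a bounded function, and so belongs to $\mathcal D$. Note that $v_{\mu,\nu}=\tau\nabla\log(\nu/\pi_{\mu,\nu})$.

\begin{proposition}[Gibbs minimizer; \citealp{hu}, Proposition~2.5]
\label{prop:gibbs}
For each $\mu\in\mathcal P_2$, there is exactly one minimizer $T(\mu)$ of $F(\mu,\cdot)$, and $T(\mu)=\pi_{\mu,T(\mu)}$.
\end{proposition}

The cited result applies because $H(\mu,\cdot)$ is convex and nonnegative with a bounded continuous first variation, while $F-H$ equals $\tau\KL(\cdot\|\mathcal N(0,\frac\tau\lambda I_d))$ up to a constant.

\begin{assumption}[Uniform log-Sobolev inequality]
\label{ass:lsi}
There is a constant $\rho>0$ with $2\rho\,\KL(m\|\pi_{\mu,\nu})\le I(m\|\pi_{\mu,\nu})$ for all $\mu,\nu\in\mathcal P_2$ and $m\in\mathcal P_2^{\mathrm{ac}}$.
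\end{assumption}

By the Otto--Villani theorem \citep{otto,bobkov}, this implies Talagrand's inequality $W_2^2(m,\pi_{\mu,\nu})\le\frac2\rho\KL(m\|\pi_{\mu,\nu})$. In terms of the root gap \eqref{eq:rootgap}, the standard estimates take the following form.

\begin{proposition}[Fixed-target estimates; cf.\ \citealp{chizat,nitanda}]
\label{prop:fixed}
Under Assumption~\ref{ass:lsi}, all $\mu\in\mathcal P_2$ and $\nu\in\mathcal D$ satisfy
\begin{equation}
\frac{\rho\tau}{2}\Gamma_\mu(\nu)^2=\tau\KL(\nu\|T(\mu))+\tfrac12\mathbb E\bigl[(V_\nu(s)-V_{T(\mu)}(s))^2\bigr]
\label{eq:explicit}
\end{equation}
and
\begin{equation}
W_2(\nu,T(\mu))\le\Gamma_\mu(\nu)\le\frac1{\rho\tau}\|v_{\mu,\nu}\|_{L^2(\nu)},
\label{eq:fixed}
\end{equation}
where the last norm is $+\infty$ if $\nu$ has infinite Fisher information.
\end{proposition}

Appendix~\ref{app:prelim} recalls the short derivation.

\section{Main Results}

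\subsection{Policy Evaluation}

Recall that $\kappa=L_p/(\rho\tau)$. Changing the target adds to $F$ a term that is linear in the online law and has a Lipschitz integrand. The next lemma records the effect of this term on the gradient and on the root gap.

\begin{lemma}[Change of target]
\label{lem:target}
Let Assumptions~\ref{ass:mixed} and~\ref{ass:lsi} hold, and let $\mu,\mu'\in\mathcal P_2$ and $\nu\in\mathcal D$. Then
\begin{equation}
\|v_{\mu,\nu}(\theta)-v_{\mu',\nu}(\theta)\|\le L_pW_2(\mu,\mu')
\label{eq:field}
\end{equation}
wherever the fields are defined, and
\begin{equation}
\Gamma_\mu(\nu)\le\Gamma_{\mu'}(\nu)+\kappa W_2(\mu,\mu').
\label{eq:key}
\end{equation}
\end{lemma}

Combining the lemma with \eqref{eq:fixed} gives the convergence theorem. Both proofs are in Appendix~\ref{app:policy}.

\begin{theorem}[Exponential convergence]
\label{thm:main}
Let Assumptions~\ref{ass:mixed} and~\ref{ass:lsi} hold with $\rho\tau>L_p$. Then $T$ has a unique fixed point $\nu_\star\in\mathcal P_2$. Let $(\nu_t)_{t\ge0}$ be a sufficiently regular solution of \eqref{eq:dynamics} with $\nu_0\in\mathcal P_2^{\mathrm{ac}}$ and $F(\nu_0,\nu_0)<\infty$, and put $G(0):=F(\nu_0,\nu_0)-F(\nu_0,T(\nu_0))$. For all $t\ge0$,
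$$
W_2(\nu_t,\nu_\star)\le\Gamma_{\nu_\star}(\nu_t)\le\frac{\sqrt{2\rho\tau}}{\rho\tau-L_p}\sqrt{G(0)}\,e^{-(\rho\tau-L_p)t}.
$$
\end{theorem}

The bound between the outer terms is Theorem~1 of \citet{settai}. By \eqref{eq:explicit}, the bound on the middle term is the stronger statement
$$
\tau\KL(\nu_t\|\nu_\star)+\tfrac12\mathbb E\bigl[(V_{\nu_t}(s)-V_{\nu_\star}(s))^2\bigr]
\le\frac{G(0)}{(1-\kappa)^2}\,e^{-2(\rho\tau-L_p)t}.
$$

\subsection{Extension to Soft Q-Learning}

Let $Q_\nu(s,a):=\int\phi((s,a);\theta)\,\nu(\mathrm d\theta)$. Given $\beta>0$ and a finite nonzero measure $m_{\mathcal A}$ on the actions, soft Q-learning uses the target and loss
$$
y^Q_\mu:=r(s,a)+\gamma\beta\log\int e^{Q_\mu(s',a')/\beta}\,m_{\mathcal A}(\mathrm da'),\qquad
H_Q(\mu,\nu):=\tfrac12\mathbb E\bigl[(y^Q_\mu-Q_\nu(s,a))^2\bigr].
$$
The transitions may be sampled off-policy. Define $F_Q$, $T_Q$, $G_Q$, $\Gamma^Q$ and the dynamics as before, with $H_Q$ in place of $H$. The following result contains Theorem~3 of \citet{settai}.

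\begin{theorem}[Exponential convergence for soft Q-learning]
\label{thm:softq}
Let $H_Q$ and its Gibbs laws satisfy Assumptions~\ref{ass:mixed} and~\ref{ass:lsi} with constants $L_p^Q$ and $\rho$, where $\rho\tau>L_p^Q$. Then $T_Q$ has a unique fixed point $\nu_\star^Q$. Every sufficiently regular solution with $F_Q(\nu_0,\nu_0)<\infty$ satisfies, for all $t\ge0$,
$$
W_2(\nu_t,\nu^Q_\star)\le\Gamma^Q_{\nu^Q_\star}(\nu_t)\le\frac{\sqrt{2\rho\tau}}{\rho\tau-L^Q_p}\sqrt{G_Q(0)}\,e^{-(\rho\tau-L^Q_p)t}.
$$
\end{theorem}

\section{Conclusion}

When $\rho\tau>L_p$, noisy semi-gradient TD decreases the single functional $F(\nu_\star,\cdot)$. Its convergence follows from the fixed-target theory and one lemma on changing the target, with no loss in the rate or the constant.

\paragraph{Scope and limitations.}
Like the original theorem, our result concerns regular solutions of the population dynamics at infinite width and in continuous time. We do not revisit the regularization-bias bounds of \citet{settai}. Their intermediate estimate $G(t)\le e^{-2(\rho\tau-L_p)t}G(0)$ is not needed here. Inequality \eqref{eq:key} and Theorem~\ref{thm:main} give it with an extra factor $(1+\kappa)^2/(1-\kappa)^2$.

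\begin{thebibliography}{99}
\small

\bibitem[Agazzi and Lu(2022)]{agazzi}
A.~Agazzi and J.~Lu. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. In \emph{Mathematical and Scientific Machine Learning}, 2022.

\bibitem[Asadi et~al.(2023)]{asadi}
K.~Asadi, S.~Sabach, Y.~Liu, O.~Gottesman, and R.~Fakoor. TD convergence: An optimization perspective. In \emph{NeurIPS}, 2023.

\bibitem[Baird(1995)]{baird}
L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{ICML}, 1995.

\bibitem[Bobkov et~al.(2001)]{bobkov}
S.~Bobkov, I.~Gentil, and M.~Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 80(7), 2001.

\bibitem[Bonnans and Shapiro(2000)]{bonnans}
J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

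\bibitem[Chizat(2022)]{chizat}
L.~Chizat. Mean-field Langevin dynamics: Exponential convergence and annealing. \emph{Transactions on Machine Learning Research}, 2022. arXiv:2202.01009.

\bibitem[Drusvyatskiy and Xiao(2023)]{drusvyatskiy}
D.~Drusvyatskiy and L.~Xiao. Stochastic optimization with decision-dependent distributions. \emph{Mathematics of Operations Research}, 48(2), 2023. arXiv:2011.11173.

\bibitem[Hu et~al.(2021)]{hu}
K.~Hu, Z.~Ren, D.~\v{S}i\v{s}ka, and {\L}.~Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57(4), 2021. arXiv:1905.07769.

\bibitem[Nitanda et~al.(2022)]{nitanda}
A.~Nitanda, D.~Wu, and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. In \emph{AISTATS}, 2022. arXiv:2201.10469.

\bibitem[Otto and Villani(2000)]{otto}
F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}, 173(2), 2000.

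\bibitem[Perdomo et~al.(2020)]{perdomo}
J.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{ICML}, 2020.

\bibitem[Settai et~al.(2026)]{settai}
H.~Settai, T.~Kozuno, and S.~Ito. On the convergence of semi-gradient TD: A mean field perspective. arXiv:2610.20014, 2026.

\bibitem[Zhang et~al.(2020)]{zhang}
Y.~Zhang, Q.~Cai, Z.~Yang, Y.~Chen, and Z.~Wang. Can temporal-difference and Q-learning learn representation? A mean-field theory. In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Verification of the Fixed-Target Estimates}
\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
This is the entropy-sandwich computation of \citet[Lemma~3.4]{chizat} and \citet{nitanda}, with the quadratic remainder kept. Let $m,m'\in\mathcal D$. Expand the square in $H(\mu,m')$ around $V_m$ and use $\frac{\delta E}{\delta\nu}(\mu,m)=-\tau\log\pi_{\mu,m}+\text{const}$. This gives
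$$
F(\mu,m')-F(\mu,m)=\tau\KL(m'\|\pi_{\mu,m})-\tau\KL(m\|\pi_{\mu,m})+\tfrac12\mathbb E\bigl[(V_{m'}(s)-V_m(s))^2\bigr].
$$
By Proposition~\ref{prop:gibbs}, the choice $(m,m')=(T(\mu),\nu)$ yields \eqref{eq:explicit}. The choice $(m,m')=(\nu,T(\mu))$ yields $\frac{\rho\tau}{2}\Gamma_\mu(\nu)^2\le\tau\KL(\nu\|\pi_{\mu,\nu})$. With the Talagrand and log-Sobolev inequalities at the two ends, we obtain
\[
W_2^2(\nu,T(\mu))\le\frac2\rho\KL(\nu\|T(\mu))\le\Gamma_\mu(\nu)^2\le\frac2\rho\KL(\nu\|\pi_{\mu,\nu})\le\frac{\|v_{\mu,\nu}\|_{L^2(\nu)}^2}{(\rho\tau)^2}.\qedhere
\]
\end{proof}

\section{Proofs for Policy Evaluation}
\label{app:policy}

\subsection{Proof of Lemma~\ref{lem:target}}

\begin{proof}
In $F(\mu,\cdot)-F(\mu',\cdot)$, the regularizers and the term quadratic in the online law cancel. Hence, for every $m\in\mathcal D$,
\begin{equation}
F(\mu,m)=F(\mu',m)+\int h\,\mathrm dm,\qquad
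h(\theta):=\mathbb E\bigl[\tfrac12(y_\mu^2-y_{\mu'}^2)-(y_\mu-y_{\mu'})\phi(s;\theta)\bigr].
\label{eq:linear}
\end{equation}
Since $y_\mu-y_{\mu'}=\gamma\int\phi(s';\cdot)\,\mathrm d(\mu-\mu')$, we have
\begin{equation}
h(\theta)-h(\theta')=\int\Bigl[\frac{\delta H}{\delta\mu}(\mu,\delta_\theta)-\frac{\delta H}{\delta\mu}(\mu,\delta_{\theta'})\Bigr]\mathrm d(\mu-\mu').
\label{eq:dirac}
\end{equation}
The integrand is $L_p\|\theta-\theta'\|$-Lipschitz by Assumption~\ref{ass:mixed}, so \eqref{eq:coupling} gives $\operatorname{Lip}(h)\le L_pW_2(\mu,\mu')$. As $v_{\mu,\nu}-v_{\mu',\nu}=\nabla h$, this proves \eqref{eq:field}.

Now put $A:=\Gamma_{\mu'}(\nu)$, $B:=\Gamma_{\mu'}(T(\mu))$ and $\varepsilon:=\kappa W_2(\mu,\mu')$. By \eqref{eq:fixed}, the laws $\nu$ and $T(\mu)$ lie within distances $A$ and $B$ of $T(\mu')$, so $W_2(\nu,T(\mu))\le A+B$. Therefore, by \eqref{eq:linear} and \eqref{eq:coupling},
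\begin{align*}
\Gamma_\mu(\nu)^2
&=A^2-B^2+\frac2{\rho\tau}\int h\,\mathrm d(\nu-T(\mu))\\
&\le A^2-B^2+2\varepsilon(A+B)
=(A+\varepsilon)^2-(B-\varepsilon)^2.
\end{align*}
Dropping the last square proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Equilibrium.} Since $\Gamma_{\mu'}(T(\mu'))=0$, inequalities \eqref{eq:fixed} and \eqref{eq:key} give
$$
W_2(T(\mu'),T(\mu))\le\Gamma_\mu(T(\mu'))\le\kappa W_2(\mu,\mu').
$$
As $\kappa<1$, Banach's theorem provides a unique fixed point $\nu_\star$. Write $\Gamma:=\Gamma_{\nu_\star}$. By \eqref{eq:fixed}, $W_2(\nu,\nu_\star)\le\Gamma(\nu)$ for all $\nu\in\mathcal D$.

\emph{Rate.} Let $u:=v_{\nu_\star,\nu_t}$ and $v:=v_{\nu_t,\nu_t}$, with norms and inner products taken in $L^2(\nu_t)$. By \eqref{eq:field} and \eqref{eq:fixed},
\begin{equation}
\|u-v\|\le L_pW_2(\nu_t,\nu_\star)\le\kappa\|u\|.
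\label{eq:relative}
\end{equation}
Using \eqref{eq:chainrule}, Cauchy--Schwarz and \eqref{eq:fixed} in turn, we get, for almost every $t$,
$$
\frac{\rho\tau}{2}\frac{\mathrm d}{\mathrm dt}\Gamma(\nu_t)^2
=-\|u\|^2+\langle u,u-v\rangle
\le-(1-\kappa)\|u\|^2
\le-(1-\kappa)(\rho\tau)^2\,\Gamma(\nu_t)^2.
$$
Gronwall's inequality yields $\Gamma(\nu_t)\le e^{-(\rho\tau-L_p)t}\,\Gamma(\nu_0)$.

\emph{Prefactor.} Since $\nu_0\in\mathcal D$, the number $\Gamma(\nu_0)$ is finite. By \eqref{eq:key},
$$
\Gamma(\nu_0)\le\Gamma_{\nu_0}(\nu_0)+\kappa W_2(\nu_0,\nu_\star)\le\sqrt{\frac{2G(0)}{\rho\tau}}+\kappa\,\Gamma(\nu_0).
$$
Rearranging gives $\Gamma(\nu_0)\le\sqrt{2\rho\tau\,G(0)}/(\rho\tau-L_p)$, which completes the proof.
\end{proof}

\section{Soft Q-Learning}

\begin{proof}[Proof of Theorem~\ref{thm:softq}]
For fixed $\mu$, the loss $H_Q(\mu,\cdot)$ is a least-squares loss with bounded features and the bounded target $y^Q_\mu$. Propositions~\ref{prop:gibbs} and~\ref{prop:fixed} and identity \eqref{eq:linear} therefore hold with input $(s,a)$ in place of $s$.

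The affine dependence of $y_\mu$ on $\mu$ was used only in \eqref{eq:dirac}. To replace that identity, note that now $h(\theta)=H_Q(\mu,\delta_\theta)-H_Q(\mu',\delta_\theta)$. Along the segment $\mu_z:=(1-z)\mu'+z\mu$, the target $y^Q_{\mu_z}$ is $C^1$ in $z$ with uniformly bounded derivative. The fundamental theorem of calculus gives
$$
h(\theta)-h(\theta')=\int_0^1\!\!\int\Bigl[\frac{\delta H_Q}{\delta\mu}(\mu_z,\delta_\theta)-\frac{\delta H_Q}{\delta\mu}(\mu_z,\delta_{\theta'})\Bigr]\mathrm d(\mu-\mu')\,\mathrm dz.
$$
Assumption~\ref{ass:mixed} and \eqref{eq:coupling} then give $\operatorname{Lip}(h)\le L_p^QW_2(\mu,\mu')$. The rest of Appendix~\ref{app:policy} applies with $L_p^Q$ in place of $L_p$.
\end{proof}

\end{document}
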